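# A Nearly Linear Time Approximation Scheme for Low-rank Latent Matrix Pursuit on Rankings

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust late fusion merges $n$ score lists on $m$ examples by solving Low-rank Latent Matrix Pursuit (LLMP), a trace norm plus $\ell_1$ program over $m\times m$ matrices. Its existing divide-and-conquer solver is justified only for data generated by an incoherent low-rank matrix. We remove this assumption. For every regularization weight, and for any lists in which at most half of the pairwise comparisons are ties, a randomized algorithm finds an implicitly represented solution with objective value within a factor $1+\epsilon$ of the optimum, together with its fused scores. It uses
$$O(nm\log m)+m\,(2r)^{O(r)}(\epsilon^{-1}\log m)^{O(1)}$$
arithmetic operations, where $r=\min(n,1/\epsilon)$. The main tool is an inequality that splits the trace norm across diagonal blocks even when the coupling between them is large. We also prove that solutions of small global rank can be far from optimal, and that subquadratic time with polylogarithmic dependence on $1/\epsilon$ and polynomial dependence on $n$ would refute the Orthogonal Vectors conjecture.

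## 1. Introduction

Late fusion combines the scores that several models assign to the same test examples. Ye et al. [21] convert each score list into a matrix of pairwise comparisons, and seek a matrix of small trace norm that is close to all of these in $\ell_1$. The input has $nm$ numbers and the fused list has $m$, but the LLMP program in between has $\Theta(m^2)$ variables. Each iteration of the original solver takes cubic time.

Pan, Lai, Liu and Yan [16] accelerated LLMP by solving it on sampled rows and columns and completing the result with a Nyström formula. Their guarantees assume an incoherent low-rank matrix with randomly placed corruptions. Actual comparison matrices need not have this form. Even a single noiseless ranking has a comparison matrix of rank at least $m-1$, and Section 7 shows that low-rank solutions can then be far from optimal.

In this paper, we show that the convex program itself can be approximated in nearly linear time, with no model for how the lists were produced. The method has three building blocks.

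1. We divide the examples into consecutive blocks according to their median ranks. All comparisons between blocks can then be fixed at almost no cost in the $\ell_1$ term.
2. We prove that the trace norm contributed by these fixed comparisons is large but almost independent of the choices inside the blocks. The blocks can therefore be solved separately, by sampling. The result competes with every matrix of max-norm at most $\gamma$, at a cost polynomial in $\gamma$.
3. We prove that LLMP has a near-optimal solution of controlled max-norm.

Together these give the bound in the abstract (Theorem 5). For any fixed accuracy, it is nearly linear in the input size for all $n$. For any fixed number of lists, it is also polynomial in $1/\epsilon$. If more than half of the comparisons are ties, the guarantee has an additional error $\epsilon m$.

## 2. Related Work

Trace norm methods for rank aggregation go back to Gleich and Lim [7], and LLMP is a version of robust PCA [4] with several observations. The sampling methods of [14, 16, 18] have recovery guarantees under low-rank and incoherence assumptions. Frank–Wolfe methods [9, 15] need no such assumptions, but raise the rank by only a constant per iteration. Theorem 6(a) limits every method whose output has small rank. We know of no earlier nearly linear time relative-error algorithm for LLMP.

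Several of our ingredients have precedents. Kenyon-Mathieu and Schudy [10] approximate Kemeny aggregation by cutting a ranking into blocks on which additive error suffices, and Ailon [2] made such a decomposition query efficient. Their objective is a sum over pairs, whereas the trace norm couples all blocks. Our partition uses median ranks [6] and region growing [12]. The fact that a low-rank update changes a matrix function by a nearly low-rank matrix underlies the algorithms of [3, 5]. We apply it to the gradient of the trace norm.

The logarithmic factorization bound for rankings is classical, and a version of it is used for learning in [8]. Controlling the max-norm through entrywise polynomials is standard in communication complexity. Our base algorithm is a routine combination of Frank–Wolfe [9] with entry sampling [1]. Theorem 6(a) is an $\ell_1$ analogue of the rigidity bound for triangular matrices [17].

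## 3. Problem Formulation

Let $m\ge2$, and let $T^{(i)}_{jk}=\operatorname{sign}(s^{(i)}_j-s^{(i)}_k)$ be the comparison matrix of the $i$-th list. Eliminating the error matrices from LLMP gives
$$\mathrm{OPT}=\min_{T=-T^\top}F(T),\qquad F(T)=\|T\|_*+\lambda\sum_{i=1}^n\|T-T^{(i)}\|_1 .$$
The fused scores are $Te/m$, where $e$ is the all-ones vector. The norm $\|\cdot\|_1$ is entrywise and $\|\cdot\|$ is the operator norm. We abbreviate skew-symmetric to *skew*. Arithmetic operations and random draws have unit cost.

Put $\Lambda=\lambda n$, and let $\mathbb E$ and $\Pr$ refer to a uniformly random list $i$. Define
$$\ell_{jk}(x)=\mathbb E|x-T^{(i)}_{jk}|,\qquad \mathcal L(T)=\sum_{j,k}\ell_{jk}(T_{jk}),\qquad \Delta=\sum_{j,k}\min_x\ell_{jk}(x).$$
Then $F(T)=\|T\|_*+\Lambda\mathcal L(T)\ge\Lambda\Delta$. The *regret* of a value $x$ at $(j,k)$ is $\ell_{jk}(x)-\min\ell_{jk}$.

The *max-norm* $\gamma_2(T)$ is the minimum of $\max_j\|u_j\|\cdot\max_k\|v_k\|$ over factorizations $T_{jk}=\langle u_j,v_k\rangle$. We use the following standard facts.

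- It is a norm, it bounds every entry, and it does not increase when rows or columns are set to zero.
- It is submultiplicative under entrywise products. For a block-diagonal matrix it is the maximum over the blocks.
- An $a\times b$ matrix has $\|T\|_*\le\sqrt{ab}\,\gamma_2(T)$. Also $\gamma_2(T)\le\sqrt{\operatorname{rank}T}\max_{j,k}|T_{jk}|$ [13].
- If a list takes at most $q$ values, its comparison matrix and the positive part of that matrix have max-norm at most $\lceil\log_2q\rceil$.

For the last fact, number the values in binary and group the pairs by their first differing bit. Each group has max-norm at most one.

## 4. A Divide-and-Conquer Solution

The method takes an accuracy $\epsilon\in(0,1/2]$ and a bound $\gamma\ge1$. It sets
$$g=2+2\ln\frac m\epsilon,\qquad \nu=\frac\epsilon\gamma,\qquad w=\frac{g^2}{\epsilon\nu\Lambda},\qquad \eta=\frac{\epsilon^3}{400g^2\gamma^2}.\tag{1}$$

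**(1) Partitioning the examples.** Let $l^i_j=\#\{k:s^{(i)}_k<s^{(i)}_j\}$ and $u^i_j=\#\{k:s^{(i)}_k\le s^{(i)}_j\}$. For $t=0,\dots,m$, the label
$$x^i_j(t)=\mathbf 1[l^i_j\ge t]-\mathbf 1[u^i_j\le t]$$
records whether $j$ lies above position $t$, below it, or in a tie that straddles it. Let $\bar l_j$ and $\bar u_j$ be the $\lceil n/2\rceil$-th smallest values of $l^i_j$ and $u^i_j$. Then $\bar x_j(t)=\mathbf 1[\bar l_j\ge t]-\mathbf 1[\bar u_j\le t]$ is a median of the labels $x^i_j(t)$. The disagreement at position $t$ is
$$h(t)=\sum_jq_j(t),\qquad q_j(t)=\mathbb E|x^i_j(t)-\bar x_j(t)|.$$
All labels are $1$ at $t=0$ and $-1$ at $t=m$, so $h(0)=h(m)=0$.

Start with $t_0=0$, and write $S_a(t)=\sum_{t_{a-1}<t'\le t}h(t')$. Let $t_a$ be the least integer $t$ such that
$$t_{a-1}+w<t<m\quad\text{and}\quad h(t)^2\le\epsilon S_a(t),\tag{2}$$
or $m$ if there is none. Stop when $t_J=m$.

Let $a(j)$ be the first $a$ with $\bar x_j(t_a)\ne1$, and give $j$ the coarse score $c_j=2a(j)+\bar x_j(t_{a(j)})$. The *blocks* are $V_a=\{j:c_j=2a-1\}$, with sizes $m_a$. Examples with even coarse score belong to no block. A pair is *inner* if both examples lie in the same block, and *outer* otherwise.

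**(2) Solving the blocks.** Let $T^{(i)}_a$ be the restriction of $T^{(i)}$ to $V_a$. We find a skew matrix $X_a$ that approximately minimizes
$$G_a(X)=(1+\eta\Lambda m_a)\|X\|_*+\Lambda\,\mathbb E\big[\|X-T_a^{(i)}\|_1+\nu\|X-T_a^{(i)}\|_F^2\big].\tag{3}$$
If $m_a\le1$, we take $X_a=0$.

**(3) Combining the results.** The outer pairs are filled in by $B_{jk}=\operatorname{sign}(c_j-c_k)$. This matrix vanishes on inner pairs.

> **Algorithm 1: Ordered Divide-and-Conquer**
>
> 1. Sort the lists and compute $h$.
> 2. Find the cuts by (2), and form the coarse scores and blocks.
> 3. Compute each $X_a$ by Algorithm 2.
> 4. Output $\widehat T=B+\bigoplus_aX_a$, stored as the coarse scores and the factors of the $X_a$.

**Remark.** The output may have very high rank. Nevertheless, $\widehat Te/m$ is cheap to compute exactly, because $B$ is applied by prefix sums and each $X_a$ through its factors.

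## 5. Efficient Base Algorithm for Subproblems

Fix a block of size $b=m_a\ge2$. Substitute $X=bZ$ in (3), divide by $\Lambda b^2$, and replace $|x|$ by $\psi(x)=\sqrt{x^2+(\eta/4)^2}$. The objective becomes $\tau\|Z\|_*+f(Z)$, where $\tau=\eta+1/(\Lambda b)$ and
$$f(Z)=\frac1{b^2}\sum_{j,k}\mathbb E\,\psi\big(bZ_{jk}-(T_a^{(i)})_{jk}\big)+\nu\,\mathbb E\|Z-T_a^{(i)}/b\|_F^2 .$$
For skew $Z$, the gradient is the skew matrix
$$\nabla f(Z)=2\nu Z+\tfrac1b\,\mathbb E\,C^{(i)},\qquad C^{(i)}=\psi'(bZ-T_a^{(i)})-2\nu T_a^{(i)},$$
with $\psi'$ applied entrywise. The entries of $C^{(i)}$ lie in $[-3,3]$.

Put $R=2/\eta$, $\xi=\eta^2/24$, $K=\lceil384/\eta^4\rceil$ and $N=\lceil22b\xi^{-2}\ln(2m^3K)\rceil$.

> **Algorithm 2: Base Algorithm**
>
> Start with $Z=0$. For $t=0,\dots,K-1$:
>
> 1. Average $b\,C^{(i)}_{jk}e_je_k^\top$ over $N$ independent uniform triples $(i,j,k)$. Let $H$ be the skew part of this average plus $2\nu Z$.
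> 2. By the power method, find unit vectors $u,v$ with $u^\top Hv\ge\|H\|-\xi$.
> 3. If $u^\top Hv>\tau$, set $S=\frac R2(vu^\top-uv^\top)$. Otherwise set $S=0$.
> 4. Set $Z\leftarrow Z+\frac2{t+2}(S-Z)$, keeping $Z$ in factored form.
>
> Output $X_a=bZ$.

## 6. Theoretical Analysis

All proofs are in the supplementary material below. We begin with the base algorithm.

**Theorem 1.** *Algorithm 2 uses $m_a(\eta^{-1}\log m)^{O(1)}$ operations and returns a skew matrix of rank at most $2K$. With probability at least $1-2/m^2$,*
$$G_a(X_a)\le\min_{X=-X^\top}G_a(X)+\eta\Lambda m_a^2 .$$

The next theorem explains why the blocks can be solved separately. The coupling $B$ is not a small perturbation: for $J\ge2$ equal blocks covering all examples, its trace norm has order $m\log J$. However, the error in ignoring it is governed by its rank.

**Theorem 2.** *Let $V_1,\dots,V_J$ be any disjoint subsets of $\{1,\dots,m\}$, and let $\mathcal P$ set all entries outside $\bigcup_aV_a\times V_a$ to zero. Let $B,X,T$ be skew, with $|B_{jk}|\le1$, $\mathcal PB=0$ and $\mathcal PX=X$. For $\epsilon\in(0,1]$ and $g=2+2\ln(m/\epsilon)$,*
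$$\|X+B\|_*-\|X\|_*\le\|T\|_*-\|\mathcal PT\|_*+g\sqrt{2\operatorname{rank}B}\;\|X+B-T\|_F+2\epsilon m .$$

**Theorem 3.** *For any lists, $\lambda>0$, $\epsilon\in(0,1/2]$ and $\gamma\ge1$, Algorithm 1 computes $\widehat T$ and its fused scores in $O(nm\log m)+m(\gamma\epsilon^{-1}\log m)^{O(1)}$ operations. With probability at least $1-1/m$,*
$$F(\widehat T)\le(1+40\epsilon)F(T)+5\epsilon m\qquad\text{for every skew }T\text{ with }\gamma_2(T)\le\gamma .$$

For example, $\gamma=\sqrt\rho$ covers all rank-$\rho$ matrices with entries in $[-1,1]$. The choice $\gamma=\lceil\log_2m\rceil$ covers all comparison matrices. A larger choice always suffices to compete with the optimum.

**Theorem 4.** *Let $\epsilon\in(0,1/2]$ and $r=\min(n,1/\epsilon)$. For any lists and any $\lambda>0$, some skew $T$ satisfies*
$$\gamma_2(T)\le(2r)^{O(r)}\epsilon^{-5}\log^3m,\qquad F(T)\le(1+O(\epsilon))\,\mathrm{OPT}+3\epsilon m .$$

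Our main result follows.

**Theorem 5.** *Let $\epsilon\in(0,1/2]$ and $r=\min(n,1/\epsilon)$. Given any $n$ lists and any $\lambda>0$, a randomized algorithm computes a representation of a skew matrix $\widehat T$, and its fused scores, in*
$$O(nm\log m)+m\,(2r)^{O(r)}(\epsilon^{-1}\log m)^{O(1)}$$
*operations. With probability at least $1-1/m$, it satisfies $F(\widehat T)\le(1+\epsilon)\mathrm{OPT}+\epsilon m$. If at most half of the $n\binom m2$ input comparisons are ties, then with the same probability*
$$F(\widehat T)\le(1+\epsilon)\,\mathrm{OPT}.$$

All implied constants are absolute. In particular, the time bound does not depend on $\lambda$.

## 7. Worst-case Evaluation

Three families of inputs show what can and cannot be improved. Call a skew $T$ an *$\epsilon$-solution* if $F(T)\le(1+\epsilon)\mathrm{OPT}$.

The Orthogonal Vectors problem asks whether two sets of $N$ vectors in $\{0,1\}^d$ contain an orthogonal pair with one vector from each set. The Orthogonal Vectors conjecture (see [20]) states that no randomized algorithm decides this in time $N^{2-\delta}\operatorname{poly}(d)$ for a constant $\delta>0$.

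**Theorem 6.** *The following statements hold for lists without ties.*

*(a) If all lists are identical and $1\le\rho\le m/4$ is an integer, every skew $T$ of rank at most $\rho$ satisfies*
$$F(T)\ge\frac{\lambda nm}{64\rho\lceil\log_2m\rceil}\,\mathrm{OPT}.$$

*(b) For every odd $n$ there are $n$ lists such that, for $\lambda\ge32\sqrt n$ and $\epsilon\le n^{-3/2}/16$, every $\epsilon$-solution has $\gamma_2(T)\ge(\pi/2)^n/(8\sqrt n)$.*

*(c) Under the Orthogonal Vectors conjecture, no algorithm computes the fused scores of an $\epsilon$-solution, for all lists, $\lambda$ and $\epsilon$, in time $m^{2-\delta}\operatorname{poly}(n,\log(1/\epsilon))$ for a constant $\delta>0$.*

The output of the method in [16] has rank at most twice its seed size. By (a), a constant-factor approximation on identical lists needs a seed of size $\Omega(\sqrt m/\log m)$ when $\lambda=1/\sqrt m$, and $\Omega(m/\log m)$ when $\lambda$ is constant.

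By (b), the factor $(2r)^{O(r)}$ in Theorem 4 cannot be replaced by a polynomial in $n$ and $1/\epsilon$. This limits the max-norm approach, but it is not a lower bound on running time.

## 8. Conclusions

We gave a nearly linear time approximation scheme for LLMP that holds for every regularization weight and for all lists in which at most half of the comparisons are ties. Its solutions are ordered blocks of low rank, a structure that succeeds on inputs where global low rank fails.

The guarantees concern the objective value, not the distance to a particular minimizer. The polynomial exponents are large and have not been optimized, and we report no experiments. It remains open whether time $m\operatorname{poly}(n,1/\epsilon,\log m)$ is achievable.

## Supplementary Material

### A. Properties of the partition

**Lemma 1.** *For any $w\ge0$ and $\epsilon\in(0,1/2]$, the partition of Section 4 satisfies:*

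1. *$w\operatorname{rank}B\le2m$;*
2. *the total regret of $B$ on outer pairs is at most $16\epsilon\Delta$;*
3. *$\Sigma:=\sum_{a:\,m_a\ge2}m_a^2\le16wm+192\Delta/\epsilon$.*

*Proof.* The coarse scores lie in $\{1,\dots,2J-1\}$, and a skew matrix of odd order is singular. Hence $\operatorname{rank}B\le2(J-1)$. The first $J-1$ gaps between cuts exceed $w$, which proves the first claim.

We next bound the total disagreement. For real numbers,
$$|x-y|=|x_+-y_+|+|x_--y_-|.\tag{4}$$
Also $l^i_j=\sum_k(T^{(i)}_{jk})_+$ and $m-u^i_j=\sum_k(T^{(i)}_{jk})_-$. A median minimizes mean absolute deviation. So for an independent random list $i'$,
$$\begin{aligned}\sum_th(t)&=\sum_j\mathbb E\big(|l^i_j-\bar l_j|+|u^i_j-\bar u_j|\big)\\&\le\sum_j\mathbb E\big(|l^i_j-l^{i'}_j|+|u^i_j-u^{i'}_j|\big)\le\mathbb E\|T^{(i)}-T^{(i')}\|_1\le2\Delta .\end{aligned}$$
Write $S_a=S_a(t_a)$. By (2) and $h(m)=0$,
$$\sum_aS_a\le2\Delta,\qquad\sum_ah(t_a)^2\le2\epsilon\Delta.\tag{5}$$

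*Second claim.* Diagonal entries have zero regret. Take an outer pair $j\ne k$, and evaluate all labels at $t_a$, where $a=\min(a(j),a(k))$. Either $\bar x_j\ne\bar x_k$ or both labels are zero. In both cases $y:=B_{jk}=\operatorname{sign}(\bar x_j-\bar x_k)$.

Within one list, a larger label implies a larger score, and two zero labels imply equal scores. Therefore $x^i_j\ge\bar x_j$ and $x^i_k\le\bar x_k$ together imply $T^{(i)}_{jk}\ge y$. Put
$$\alpha=\Pr(x^i_j<\bar x_j)\le\min(\tfrac12,q_j),\qquad\beta=\Pr(x^i_k>\bar x_k)\le\min(\tfrac12,q_k).$$
Since $(1-2\alpha)(1-2\beta)\ge0$, the left derivative of $\ell_{jk}$ at $y$ satisfies
$$2\Pr(T^{(i)}_{jk}<y)-1\le2\alpha+2\beta-1\le4\alpha\beta\le4q_jq_k .$$
By symmetry, the right derivative is at least $-4q_jq_k$. The function $\ell_{jk}$ is convex and has a minimizer within distance $2$ of $y$, so the regret is at most $8q_jq_k$. The pairs assigned to $t_a$ thus contribute at most $8h(t_a)^2$. Now apply (5).

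*Third claim.* Put $d_a=t_a-t_{a-1}$. Every integer $t$ with $t_{a-1}+w<t<t_a$ has $h(t)^2>\epsilon S_a(t)$, and so
$$\sqrt{S_a(t)}-\sqrt{S_a(t-1)}\ge\frac{h(t)}{2\sqrt{S_a(t)}}>\frac{\sqrt\epsilon}2 .$$
There are at least $d_a-1-w$ such integers. Hence $d_a-1\le\min(w,d_a)+2\sqrt{S_a/\epsilon}$.

Every member of $V_a$ has median label $1$ at $t_{a-1}$ and $-1$ at $t_a$. In any one list, at most $d_a$ examples have these two labels. Averaging over lists gives $m_a\le d_a+h(t_{a-1})+h(t_a)$. For $m_a\ge2$ it follows that
$$m_a^2\le4(m_a-1)^2\le16\big(wd_a+4S_a/\epsilon+h(t_{a-1})^2+h(t_a)^2\big).$$
Sum over $a$ and use (5). ∎

### B. Proof of Theorem 1

We use two published bounds.

*Matrix sampling* [19, Corollary 6.2.1]. Let a random $b\times b$ matrix $Y$ satisfy $\|Y\|\le L$, and let the means of $YY^\top$ and $Y^\top Y$ have norm at most $V$. The average of $N$ independent copies differs from its mean by at least $\xi$ in operator norm with probability at most $2b\exp\big(-\frac{N\xi^2/2}{V+2L\xi/3}\big)$.

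In step 1 we have $L=3b$ and $V=9b$. Thus $\|H-\nabla f(Z)\|\le\xi$, except with probability $1/(m^2K)$.

*Power method* [11]. For a positive semidefinite $b\times b$ matrix, $O(\zeta^{-1}\log(b/(\zeta\delta)))$ steps from a random start give a Rayleigh quotient at least $1-\zeta$ times the top eigenvalue, with probability at least $1-\delta$.

Apply this to $H^\top H$. Since $\|H\|\le4+2R$, we may take $\zeta=\xi/(4+2R)$ and $\delta=1/(m^2K)$. Both steps then succeed in all iterations with probability at least $1-2/m^2$.

The rank of $Z$ is at most $2K$. An entry of $Z$ costs $O(K)$ operations, and a product with $H$ costs $O(N+bK)$. This gives the running time.

For accuracy, note that before smoothing the normalized objective is at most $2$ at $Z=0$. Its minimizer therefore has trace norm at most $2/\tau\le R$. Smoothing raises the objective by at most $\eta/4$.

Consider minimizing $f(Z)+\tau z$ over skew $Z$ and real $z$ with $\|Z\|_*\le z\le R$. Start with $z=0$. Pair the two choices of $S$ in step 3 with $z=R$ and $z=0$ respectively, and update $z$ in the same way as $Z$.

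On this domain, the linear function $\langle\nabla f,\cdot\rangle+\tau z$ is at least $R\min(0,\tau-\|\nabla f\|)$. Step 3 attains this bound to within $3R\xi=\eta/4$. The gradient of $f$ is $(6/\eta)$-Lipschitz in Frobenius norm, and $\|S-Z\|_F\le2R$. With $\alpha_t=2/(t+2)$, the optimality gap $\delta_t$ therefore obeys
$$\delta_{t+1}\le(1-\alpha_t)\delta_t+\alpha_t\eta/4+48\alpha_t^2/\eta^3 .$$
Induction gives $\delta_t\le\eta/4+192/(\eta^3(t+2))$ for $t\ge1$, so $\delta_K\le3\eta/4$. Add the smoothing error and multiply by $\Lambda b^2$. ∎

### C. Proof of Theorem 2

Let $\rho=\operatorname{rank}B$ and $\Phi(Y)=\operatorname{tr}(Y^\top Y+\epsilon^2I)^{1/2}$. This smooth function is convex, since it is the trace norm of $Y$ stacked on $\epsilon I$. Moreover,
$$\|Y\|_*\le\Phi(Y)\le\|Y\|_*+\epsilon m.\tag{6}$$
For skew $Y$, writing $\sigma=\sqrt{\epsilon^2+y^2}$,
$$\nabla\Phi(Y)=Y(\epsilon^2I-Y^2)^{-1/2}=\frac1\pi\int_0^\infty\big[(\sigma I-Y)^{-1}-(\sigma I+Y)^{-1}\big]\,dy .$$
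Each resolvent has norm at most $1/\sigma$, and $\|B\|\le m$. Hence the difference
$$(\sigma I-Y-B)^{-1}-(\sigma I-Y)^{-1}=(\sigma I-Y-B)^{-1}B(\sigma I-Y)^{-1}$$
has rank at most $\rho$ and operator norm at most $\min(2/\sigma,m/\sigma^2)$. The same holds with $Y$ and $B$ negated. So $D(Y)=\nabla\Phi(Y+B)-\nabla\Phi(Y)$ satisfies, for every skew $Y$,
$$\|D(Y)\|_F\le\frac{2\sqrt\rho}\pi\left(\int_0^\epsilon\frac2\epsilon\,dy+\int_\epsilon^m\frac2y\,dy+\int_m^\infty\frac m{y^2}\,dy\right)\le g\sqrt\rho.\tag{7}$$

Now take $Y=\mathcal PT$. Integrating (7) along the segment from $Y$ to $X$ gives
$$\Phi(X+B)-\Phi(X)\le\Phi(Y+B)-\Phi(Y)+g\sqrt\rho\,\|X-Y\|_F.\tag{8}$$
The matrix $\nabla\Phi(Y)$ is supported on the blocks, while $T-Y-B$ vanishes there. The two are therefore orthogonal, and convexity gives
$$\begin{aligned}\Phi(T)&\ge\Phi(Y+B)+\langle D(Y),T-Y-B\rangle\\&\ge\Phi(Y+B)-g\sqrt\rho\,\|T-Y-B\|_F.\end{aligned}\tag{9}$$
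Because their supports are disjoint, $\|X-Y\|_F+\|T-Y-B\|_F\le\sqrt2\,\|X+B-T\|_F$. Combining (6), (8) and (9) proves the theorem. ∎

### D. Proof of Theorem 3

Sorting and finding medians take $O(nm\log m)$ operations. By (4), each pair $(i,j)$ contributes $1/n$ to $h$ on two intervals, so prefix sums give $h$ in $O(nm)$ operations. Theorem 1 bounds the remaining work. It also shows that all of the at most $m/2$ nontrivial blocks succeed with probability at least $1-1/m$. Assume that they do.

Let $X=\bigoplus_aX_a$ and $Q(Y)=\mathbb E\|Y-T^{(i)}\|_F^2$. The subscripts "in" and "out" restrict a sum to inner or outer pairs. Fix a skew $T$ with $\gamma_2(T)\le\gamma$. Its restriction to $V_a$ has trace norm at most $\gamma m_a$. Summing Theorem 1 over the blocks gives
$$\|X\|_*+\Lambda\mathcal L_{\rm in}(X)+\Lambda\nu Q_{\rm in}(X)\le\|\mathcal PT\|_*+\Lambda\mathcal L_{\rm in}(T)+\Lambda\nu Q(T)+2\gamma\eta\Lambda\Sigma.\tag{10}$$

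Let $\rho=\operatorname{rank}B$. By (1) and Lemma 1, $g^2\rho/(\Lambda\nu)=\epsilon w\rho\le2\epsilon m$. Hence
$$g\sqrt{2\rho}\,\|\widehat T-T\|_F\le\frac{\Lambda\nu}2\|\widehat T-T\|_F^2+\frac{g^2\rho}{\Lambda\nu}\le\Lambda\nu\big(Q(\widehat T)+Q(T)\big)+2\epsilon m .$$
Theorem 2 now gives
$$\|\widehat T\|_*-\|X\|_*\le\|T\|_*-\|\mathcal PT\|_*+\Lambda\nu\big(Q_{\rm in}(X)+Q_{\rm out}(B)+Q(T)\big)+4\epsilon m.\tag{11}$$
Lemma 1 also gives
$$\Lambda\mathcal L_{\rm out}(B)\le\Lambda\mathcal L_{\rm out}(T)+16\epsilon\Lambda\Delta.\tag{12}$$
Add (10), (11) and (12). The terms $\|X\|_*$, $\|\mathcal PT\|_*$ and $Q_{\rm in}(X)$ cancel, leaving
$$F(\widehat T)\le F(T)+16\epsilon\Lambda\Delta+\Lambda\nu\big(2Q(T)+Q_{\rm out}(B)\big)+2\gamma\eta\Lambda\Sigma+4\epsilon m .$$

We bound the error terms in order. First, $\Lambda\Delta\le F(T)$.

Second, the entries of $T-T^{(i)}$ are at most $2\gamma$ in absolute value, so $Q(T)\le2\gamma\mathcal L(T)$. By (12), $Q_{\rm out}(B)\le2\mathcal L_{\rm out}(B)\le18\mathcal L(T)$. The quadratic terms thus total at most $22\epsilon F(T)$.

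Third, Lemma 1 and (1) give
$$2\gamma\eta\Lambda\Sigma\le\frac{32\eta g^2\gamma^2}{\epsilon^2}\,m+\frac{384\gamma\eta}{\epsilon}\,F(T)\le\epsilon m+\epsilon F(T).$$
The total error is at most $39\epsilon F(T)+5\epsilon m$. ∎

### E. Proofs of Theorems 4 and 5

We first approximate the entrywise median by a matrix of small max-norm.

**Lemma 2.** *For $\epsilon$ and $r$ as in Theorem 4, some skew matrix $M$ has total regret $O(\epsilon)\Delta$ and max-norm at most $\Gamma=\lceil\log_2m\rceil+(2r)^{O(r)}/\epsilon$.*

*Proof.* We construct a polynomial $\phi$ of degree at most $D=O(r)$ such that, for all $p\in\{0,\frac1n,\dots,1\}$,
$$0\le\phi(p)\le1,\qquad p(1-\phi(p))+(1-p)\phi(p)\le(1+\epsilon)\min(p,1-p).\tag{13}$$
If $n\le1/\epsilon$, take $D=n$ and interpolate $\mathbf 1[p>1/2]$ at these points.

Otherwise, let $d$ be the least odd integer with $d\ge3/\epsilon$, and let $C_d$ be the Chebyshev polynomial of degree $d$. Put
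$$\kappa(z)=(C_d(z)/z)^2,\qquad\chi(z)=\int_0^z\kappa\Big/\int_0^1\kappa .$$
Then $\chi$ is an odd polynomial of degree $D=2d-1$ that maps $[0,1]$ to $[0,1]$. The identity $|C_d(\sin\theta)|=|\sin d\theta|$ shows that $\kappa\ge4d^2/\pi^2$ on $[0,1/d]$, so $\int_0^1\kappa\ge d/3$. It also gives $\int_z^1\kappa\le(1-z)/z$ for $0<z\le1$. Thus $z(1-\chi(z))\le\epsilon(1-z)$ on $[0,1]$. This is (13) for $\phi(p)=(1+\chi(2p-1))/2$.

In both cases $|\phi(a/D)|\le1$ for $a=0,\dots,D$. By Lagrange interpolation, the absolute values of the coefficients of $\phi$ sum to at most
$$\sum_{a=0}^D\frac{(2D)^D}{a!\,(D-a)!}\le(4e)^D .$$

Now use the partition of Lemma 1 with $w=0$, and set $M=B$ on outer pairs. Inside each block $V_a$, coarsen each list as follows: an example with $l$ members of the block strictly below it gets score $\lfloor l/(\epsilon^2m_a)\rfloor$. The coarsened list takes at most $\epsilon^{-2}+1$ values. Each example becomes tied with fewer than $\epsilon^2m_a$ examples that were below it. Over all blocks, each comparison matrix therefore changes in $\ell_1$ by at most
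$$\omega=2\epsilon^2\Sigma\le384\epsilon\Delta .$$

On an inner pair, let $p_{jk}$ be the fraction of coarsened lists that put $j$ strictly above $k$, and define
$$M_{jk}=\phi(p_{jk})-\phi(p_{kj}).$$
Let $\ell'_{jk}$ be the loss for the coarsened lists. By (4),
$$\min\ell'_{jk}\ge\min(p_{jk},1-p_{jk})+\min(p_{kj},1-p_{kj}).$$
The triangle inequality and (13) then give $\ell'_{jk}(M_{jk})\le(1+\epsilon)\min\ell'_{jk}$. For the original lists, the regret on inner pairs is thus at most $\epsilon\Delta+3\omega$. The regret on outer pairs is at most $16\epsilon\Delta$.

In each block, the matrix $(p_{jk})$ is an average of matrices of max-norm $O(\ln(1/\epsilon))$. By submultiplicativity, the inner part of $M$ has max-norm at most $(C\ln(1/\epsilon))^D\le C^DD!/\epsilon$, for an absolute constant $C$. Finally, $\gamma_2(B)\le\lceil\log_2m\rceil$. ∎

*Proof of Theorem 4.* Let $T^*$ be optimal. If $\|T^*\|_*\ge\Gamma m$, then $\|M\|_*\le\|T^*\|_*$, and $T=M$ works.

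Otherwise, the SVD gives $T^*=UV^\top$ with $\|U\|_F^2=\|V\|_F^2\le\Gamma m$. Call an index *heavy* if its row in $U$ or in $V$ has squared norm greater than $\Gamma^3/\epsilon^2$. There are at most $2\epsilon^2m/\Gamma^2$ heavy indices.

Let $T$ equal $M$ on pairs that contain a heavy index, and $T^*$ elsewhere. This matrix is skew, and $\mathcal L(T)\le\mathcal L(T^*)+O(\epsilon)\Delta$. It is the sum of a principal submatrix of $T^*$ and two submatrices of $M$, one with only heavy rows and one with only heavy columns. Hence $\gamma_2(T)\le\Gamma^3/\epsilon^2+2\Gamma$, and
$$\|T\|_*\le\|T^*\|_*+2\Gamma\sqrt{m\cdot2\epsilon^2m/\Gamma^2}\le\|T^*\|_*+3\epsilon m .$$
Since $\Lambda\Delta\le\mathrm{OPT}$, the theorem follows. ∎

*Proof of Theorem 5.* Suppose first that $\Lambda m\le1$. Then $\Lambda\|T\|_1\le\Lambda m\|T\|_F\le\|T\|_*$, so $F(T)\ge F(0)$ for every $T$. In this case we return zero.

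Otherwise, run Algorithm 1 with accuracy $\epsilon'=c\epsilon$, for a small absolute constant $c$, and with $\gamma$ equal to the bound of Theorem 4 for $\epsilon'$. Theorems 3 and 4 give the stated running time and
$$F(\widehat T)\le\mathrm{OPT}+O(\epsilon')(\mathrm{OPT}+m).$$
This proves the first guarantee.

For the second, use $\Lambda>1/m$ and $\|T^{(i)}\|\le m$. For every $T$,
$$F(T)\ge\frac1m\mathbb E\big[\langle T^{(i)},T\rangle+\langle T^{(i)},T^{(i)}-T\rangle\big]=\frac1m\mathbb E\|T^{(i)}\|_F^2 .$$
If at most half of the comparisons are ties, the right side is at least $(m-1)/2\ge m/4$. Thus $m\le4\,\mathrm{OPT}$, and the additive term is absorbed. ∎

### F. Proof of Theorem 6

Let $A_q$ be the comparison matrix of $1,\dots,q$. For each complex $z$ with $z^q=-1$, the vector $(z^j)_j$ is an eigenvector with eigenvalue $(z+1)/(z-1)$. The singular values of $A_q$ are therefore $|\cot\frac{(2j-1)\pi}{2q}|$ for $j=1,\dots,q$. In particular, $\|A_q\|\le2q/\pi$.

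**(a)** We may assume that every $T^{(i)}$ equals $A_m$. Take $4\rho$ disjoint intervals of length $b=\lfloor m/(4\rho)\rfloor\ge m/(8\rho)$, and choose one index from each, uniformly and independently. The resulting principal submatrix of $A_m$ is $A_{4\rho}$, which has $2\rho$ singular values at least one. Its distance from every matrix of rank at most $\rho$ is therefore at least $\rho$ in trace norm, and hence in $\ell_1$.

Each off-diagonal entry is selected with probability at most $b^{-2}$, and the diagonals vanish. Thus $\|A_m-T\|_1\ge\rho b^2\ge m^2/(64\rho)$. On the other hand, $\mathrm{OPT}\le\|A_m\|_*\le m\lceil\log_2m\rceil$. This proves (a).

For (b) and (c), the number of lists is odd. Let $M$ now denote their entrywise majority. Then $F(T)\ge\Lambda\Delta+\lambda\|T-M\|_1$, while $F(M)\le m^2+\Lambda\Delta$ and $\Delta\le m^2$. So for $\epsilon\le1$, every $\epsilon$-solution satisfies
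$$\|T-M\|_1\le(2/\lambda+\epsilon n)\,m^2.\tag{14}$$

**(b)** Put $q=2n$, and let the examples be the $m=q^n$ points of $\{1,\dots,q\}^n$. List $i$ sorts by coordinate $i$, breaking ties arbitrarily. The matrix $W=A_q^{\otimes n}$ has $\|W\|\le(2/\pi)^nm$.

The support of $W$ contains a fraction $(1-1/q)^n\ge1/2$ of all pairs. On a uniform pair from this support, the $n$ comparisons are independent uniform signs. The entry of $W$ is their product, and the entry of $M$ is their majority. Conditioning on the first $n-1$ signs shows that the correlation between product and majority has absolute value
$$\binom{n-1}{(n-1)/2}2^{-(n-1)}\ge\frac1{2\sqrt n}.$$
Hence $|\langle W,M\rangle|\ge m^2/(4\sqrt n)$, and (14) gives $|\langle W,T\rangle|\ge m^2/(8\sqrt n)$. It follows that
$$\gamma_2(T)\ge\frac{\|T\|_*}m\ge\frac{|\langle W,T\rangle|}{m\|W\|}\ge\frac{(\pi/2)^n}{8\sqrt n}.$$

**(c)** Let $\mathcal A,\mathcal B\subseteq\{0,1\}^d$ each have $N$ vectors, and use their disjoint union as the $m=2N$ examples. For each coordinate $i$, form a list with the order
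$$\{a\in\mathcal A:a_i=0\}>\{b\in\mathcal B:b_i=1\}>\{a\in\mathcal A:a_i=1\}>\{b\in\mathcal B:b_i=0\}.$$
Add $d-1$ lists that put all of $\mathcal B$ above $\mathcal A$, and break all remaining ties arbitrarily. Then $n=2d-1$, and $M_{ab}=1$ exactly when $a$ and $b$ are orthogonal.

Take $\lambda=8m^2$ and $\epsilon=1/(4nm^2)$, so that (14) gives $\|T-M\|_1\le1/2$. By skew-symmetry, $m$ times the sum of the fused scores over $\mathcal A$ equals $\sum_{a\in\mathcal A,\,b\in\mathcal B}T_{ab}$. This is within $1/2$ of $2P-N^2$, where $P$ is the number of orthogonal pairs. The fused scores therefore determine $P$. An algorithm as in (c) would find it in time $N^{2-\delta}\operatorname{poly}(d,\log N)$, contradicting the conjecture. ∎
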